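\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ID}{\mathrm{ID}}

\title{Degrees of Identifying Polynomials and the Number of\\ Replicates Needed for Identifying Causal Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear structural causal models, causal effects are identified by rational formulas in the covariances. The degree of these formulas has been studied as a measure of computational cost. We show that it is also a sample size. Suppose that data come in groups of $N$ replicates, and that the parameters and error distributions change arbitrarily between groups. Then some weighted average of a direct effect is identifiable if and only if the effect has a closed formula of degree at most $N$. For directed acyclic graphs, we determine this threshold graphically up to a factor of two, which is sharp. For half-trek identifiable graphs with a bounded number of parents, recursive formulas of bounded degree are known to exist. We prove that the threshold can nevertheless grow exponentially, and we find the exact worst-case rate.
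\end{abstract}

\section{Introduction}

A causal effect is identifiable if the distribution of the data determines it. In the linear structural causal model of an acyclic mixed graph $G=(V,D,B)$, the observed vector satisfies
\[
X=\Lambda^\top X+\varepsilon ,
\]
where the matrix $\Lambda=(\lambda_{uv})$ of direct effects is supported on the directed edges $D$. The errors have mean zero, and $\varepsilon_v$ and $\varepsilon_w$ are uncorrelated for $v\ne w$ unless $v\leftrightarrow w\in B$. An effect $q=\lambda_{uv}$ is rationally identifiable if $q=b(\Sigma)/a(\Sigma)$ for polynomials $a,b$ in the covariance matrix $\Sigma$ of $X$.

Identifiability can be decided by algebraic methods \citep{garcia,doerfler}. There are sufficient graphical conditions, such as the half-trek criterion \citep{foygel}, and there is a complete one for tree-shaped models \citep{zander}. \citet{hms} recently drew attention to the \emph{degree} of the identifying polynomial $qa-b$. They lower the degree by letting $a$ and $b$ contain parameters identified earlier, and the resulting identifying degree $\ID_G$ controls their algorithm. For half-trek identifiable graphs with at most $s$ parents per node, they show that $\ID_G\le 2s+1$.

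In this paper, we ask whether the degree of an identifying polynomial says anything about data. It does when the data are collected in many small environments, such as clinics, schools or families. All environments share the graph $G$, but each has its own parameters and error distribution, and each contributes only $N$ independent replicates. The number of environments is unlimited, so the question is how large $N$ must be. This is an incidental parameter problem in the sense of \citet{neyman}.

\begin{example}\label{ex:trial}
\citet{hms} discuss a trial with covariate $L$, assigned dose $T$, received dose $A$ and outcome $Y$. The edges are $L\to T\to A\to Y$, $L\to Y$ and $A\leftrightarrow Y$. Here $\lambda_{AY}=b/a$ with
\[
a=\sigma_{LL}\sigma_{TA}-\sigma_{LT}\sigma_{LA},\qquad
b=\sigma_{LL}\sigma_{TY}-\sigma_{LT}\sigma_{LY}.
\]
For two patients from one clinic, the statistic $(L_1T_2-L_2T_1)(L_1A_2-L_2A_1)$ has mean $2a$. Replacing $A$ by $Y$ gives mean $2b$. Averaging both statistics over clinics and dividing, we obtain the $a$-weighted average of $\lambda_{AY}$. We will see that with one patient per clinic, no weighted average of $\lambda_{AY}$ is identifiable by any method.
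\end{example}

Let $d_G(q)$ be the least degree of a formula $q=b(\Sigma)/a(\Sigma)$. Our results may be summarized as follows.

\begin{theorem}\label{thm:intro}
Let $q=\lambda_{uv}$ be a direct effect in an acyclic mixed graph $G$.
\begin{enumerate}
\item[(i)] Some nontrivial weighted average of $q$ is identifiable from $N$ replicates per environment if and only if $N\ge d_G(q)$.
\item[(ii)] Suppose that $B=\emptyset$. Let $\rho$ be the least number of variables from which an instrument for $q$ can be linearly combined. Then $\lceil(\rho+1)/2\rceil\le d_G(q)\le\rho$, and both bounds are attained for arbitrarily large $\rho$.
\item[(iii)] Fix $s\ge2$. Among half-trek identifiable graphs with $p$ nodes and at most $s$ parents per node, the largest value of $d_G(q)$ is of exact order $\varphi_s^{\,p}$. Here $\varphi_s$ is the positive root of $x^s=x^{s-1}+\dots+x+1$.
\end{enumerate}
\end{theorem}

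In (ii), and for the extremal graphs in (iii), the threshold remains $d_G(q)$ if $q$ is known to be the same in all environments. Part (iii) shows that reusing identified parameters can lower the degree from exponential to constant. By part (i), this saving is lost when those parameters vary between environments.

The paper is organized as follows. Section~\ref{sec:setup} defines the degrees and the sampling model, and Section~\ref{sec:main} relates them. Section~\ref{sec:dag} treats unconfounded outcomes, and Section~\ref{sec:htc} treats half-trek identifiable graphs. In Section~\ref{sec:comparison}, we compare our results with earlier work and credit the ideas we use. All proofs are in the Appendix.

\section{Identifying Polynomials and Environments}\label{sec:setup}

Let $G=(V,D,B)$ be an acyclic mixed graph on $p$ nodes. Its parameter space $\Theta$ consists of the pairs $\theta=(\Lambda,\Omega)$, where $\Lambda$ is supported on $D$ and $\Omega=(\omega_{ij})$ is positive definite with off-diagonal entries supported on $B$. We write
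\[
\Sigma(\theta)=(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}.
\]
Let $\I\subseteq\R[\theta,\sigma]$ be the ideal of polynomials that vanish after substituting $\Sigma(\theta)$ for $\sigma$. Throughout, we fix an edge $u\to v$ and put $q=\lambda_{uv}$. We set $\M=\Sigma(\Theta)$ and $\M_t=\{\Sigma(\theta):q=t\}$.

\begin{definition}
A \emph{closed identifying polynomial} for $q$ is an element $qa-b\in\I$ with $a,b\in\R[\sigma]$ and $a\notin\I$. The \emph{explicit degree} $d_G(q)$ is the least value of $\max\{\deg a,\deg b\}$ among them. The \emph{implicit degree} $d^*_G(q)$ is the least degree of a polynomial in $\R[\sigma]$ that vanishes on $\M_1$ but not on $\M$. An empty minimum is $\infty$.
\end{definition}

Closed identifying polynomials are the identifying polynomials of \citet{hms} that contain no other parameter. We use the $\mathbb{Z}^V$-grading in which $\sigma_{ij}$ and $\omega_{ij}$ have multidegree $e_i+e_j$, and $\lambda_{ij}$ has multidegree $e_j-e_i$. The $v$-th coordinate of the multidegree is called the \emph{$v$-degree}.

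\begin{lemma}\label{lem:grading}
The ideal $\I$ is multihomogeneous, and the following hold.
\begin{enumerate}
\item[(i)] If $d_G(q)$ is finite, it is attained by multihomogeneous $a,b$ of equal degree. Thus the least total degree of a closed identifying polynomial is $d_G(q)+1$.
\item[(ii)] Let $t\neq0$. Replacing $\M_1$ by $\M_t$ does not change $d_G^*(q)$. A polynomial in $\R[\sigma]$ that is homogeneous in the $v$-degree and vanishes on $\M_t$ vanishes on $\M$.
\item[(iii)] We have $d^*_G(q)\le d_G(q)$.
\end{enumerate}
\end{lemma}

\begin{example}
In Example~\ref{ex:trial}, a multihomogeneous formula of degree one would be a multiple of $\sigma_{zY}/\sigma_{zA}$ for some node $z$. But none of the four covariances $\sigma_{zY}$ vanishes identically when $\lambda_{AY}=0$. Hence $d_G(\lambda_{AY})=2$.
\end{example}

\begin{definition}
An \emph{environment} is a pair $(\theta,P)$, where $\theta\in\Theta$ and $P$ is a law on $\R^V$ with a density, mean zero and covariance matrix $\Sigma(\theta)$. A \emph{population} is a finitely supported probability distribution $\mu$ on environments. The law of a group of $N$ replicates is $Q_N(\mu)=\E_\mu[P^{\otimes N}]$.
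\end{definition}

If $X\sim P$, then $\varepsilon=(I-\Lambda)^\top X$ has covariance matrix $\Omega$. An environment is therefore a linear structural causal model for $G$. The analyst knows $G$ and $Q_N(\mu)$, but not the number of environments in $\mu$. Finite support only serves to avoid integrability conditions.

\section{Degree and Number of Replicates}\label{sec:main}

If $X^{(1)},\dots,X^{(N)}$ has law $Q_N(\mu)$ and $k\le N$, then
\begin{equation}\label{eq:moments}
\E\Big[\prod_{l=1}^k X^{(l)}_{i_l}X^{(l)}_{j_l}\Big]
=\E_\mu\Big[\prod_{l=1}^k\sigma_{i_lj_l}\Big].
\end{equation}
Thus $Q_N(\mu)$ determines $\E_\mu[f(\Sigma)]$ for every polynomial $f$ of degree at most $N$. The next lemma gives error distributions for which it determines nothing more.

\begin{lemma}\label{lem:affine}
Let $(\theta_0,P_0)$ be an environment and let $\eta>0$. There are environments $(\theta,P_\theta)$, indexed by a neighborhood $U$ of $\theta_0$, such that $P_{\theta_0}=P_0$, $|dP_\theta/dP_0-1|<\eta$, and $P_\theta$ is an affine function of $\Sigma(\theta)$. In particular, $P_\theta^{\otimes N}$ is a polynomial of degree at most $N$ in $\Sigma(\theta)$ whose coefficients are signed measures.
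\end{lemma}

We first let the effect vary. A \emph{weight} is any real function $w$ on environments, and it defines the average effect
\[
\psi_w(\mu)=\E_\mu[wq]\,/\,\E_\mu[w]
\]
whenever the denominator is nonzero. The weight is \emph{nontrivial} if $q$ is not constant on $\{w\ne0\}$. Otherwise $\psi_w$ does not depend on $\mu$. We call $\psi_w$ \emph{identifiable from $N$ replicates} if $Q_N(\mu)=Q_N(\mu')$ implies $\psi_w(\mu)=\psi_w(\mu')$ whenever both are defined.

\begin{theorem}\label{thm:average}
There is a nontrivial weight $w$ for which $\psi_w$ is identifiable from $N$ replicates if and only if $N\ge d_G(q)$.

Moreover, suppose that $w$ is nontrivial and depends only on $\theta$. Then $\psi_w$ is identifiable from $N$ replicates if and only if $w=a(\Sigma)$ for a closed identifying polynomial $qa-b$ with $\deg a,\deg b\le N$.
\end{theorem}

No regularity of $w$ is assumed. The identifiable weights that depend only on $\theta$ are exactly the denominators of identification formulas.

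\begin{remark}\label{rem:square}
By \eqref{eq:moments}, the average $\psi_a$ is estimated by a ratio of two sample means over groups. With finite fourth moments, this estimator is asymptotically normal at the parametric rate. The weight $a$ may change sign, but $2d_G(q)$ replicates always allow the nonnegative weight $a^2$. The unweighted average is never identifiable, since $q=b(\Sigma)$ would give $q=b(0)$ on scaling $\Omega$ to zero.
\end{remark}

Now suppose that $\mu$ has a \emph{common effect} $t$, that is, $q=t$ in all its environments. Let $S_N(\mu)$ be the set of all $t'$ such that some population $\mu'$ with common effect $t'$ satisfies $Q_N(\mu')=Q_N(\mu)$. Populations with very few environments can be recovered entirely \citep{vandermeulen}, so we ask for identification that survives small perturbations. An \emph{$\eta$-perturbation} of $\mu$ splits the mass of each environment $(\theta,P)$ among finitely many environments $(\theta',P')$ with the same value of $q$, with $\|\theta'-\theta\|<\eta$ and with $|dP'/dP-1|<\eta$.

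\begin{theorem}\label{thm:common}
Consider populations with a common effect $t\ne0$.
\begin{enumerate}
\item[(i)] Let $N<d_G^*(q)$ and $\eta>0$. Then every such population has an $\eta$-perturbation $\mu$ for which $S_N(\mu)$ contains an open interval around $t$.
\item[(ii)] Let $N\ge d^*_G(q)$. Then there is a polynomial $c\in\R[\sigma]$, not identically zero on $\M_t$, such that $S_N(\mu)$ is finite whenever $\E_\mu[c(\Sigma)]\ne0$. If $N\ge d_G(q)$, the same holds with the conclusion $S_N(\mu)=\{t\}$.
\end{enumerate}
\end{theorem}

The two degrees can differ. An effect that is determined by $\Sigma$ only up to two values has finite implicit degree and infinite explicit degree. They coincide in the two classes of graphs for which we now compute them.

\section{Unconfounded Outcomes}\label{sec:dag}

In this section, we assume that neither $v$ nor any descendant of $v$ is an endpoint of a bidirected edge. This covers every edge of a directed acyclic graph. Let $W$ be the set of nodes other than $v$ and its descendants. A linear combination of $X_W$ is an instrument for $q$ if it is correlated with $X_u$ and with no other parent of $v$. Its coefficients may depend on the parameters.

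\begin{definition}
The \emph{instrument size} $\rho_G(q)$ is the least cardinality of a set $A\subseteq W$ such that, generically,
\begin{equation}\label{eq:rank}
\rank\Sigma_{A,\pa(v)}>\rank\Sigma_{A,\pa(v)\setminus\{u\}}.
\end{equation}
\end{definition}

Condition \eqref{eq:rank} says that some instrument involves only $X_A$. Both ranks are given by trek separation \citep{sullivant}, so $\rho_G(q)$ is a graphical quantity. If $q$ is the coefficient of $X_u$ in a regression that adjusts for $Z\subseteq W$, then the residual of $X_u$ given $X_Z$ is an instrument. Hence $\rho_G(q)\le|Z|+1$, and in particular $\rho_G(q)\le|\pa(v)|$.

\begin{theorem}\label{thm:dag}
Under the assumption of this section,
\[
\Big\lceil\frac{\rho_G(q)+1}{2}\Big\rceil\ \le\ d^*_G(q)=d_G(q)\ \le\ \rho_G(q).
\]
\end{theorem}

One might expect the upper bound to be exact, since an instrument built from $\rho$ variables has $\rho-1$ coefficients that change between environments. In fact, about half as many replicates can suffice.

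\begin{proposition}\label{prop:sharp}
Both bounds in Theorem~\ref{thm:dag} are attained.
\begin{enumerate}
\item[(i)] For an edge into the last node of a complete directed acyclic graph, $d_G(q)=\rho_G(q)=p-1$.
\item[(ii)] Let $W_1,W_2$ be disjoint sets of size $k\ge1$. Extend a complete directed acyclic graph on $W_1\cup W_2$ by four nodes $u,z,c,v$ with
\[
\pa(u)=W_1,\quad \pa(z)=W_2,\quad \pa(c)=W_2\cup\{u,z\},\quad \pa(v)=W_1\cup W_2\cup\{u,c\}.
\]
Then $\rho_G(q)=2k+2$ and $d_G(q)=k+2$. With $H(x,y)=\det\Sigma_{(W_1,u,y),(W_2,z,x)}$, a formula of least degree is
\begin{equation}\label{eq:half}
q=\frac{H(v,c)-H(c,v)}{H(u,c)}.
\end{equation}
\end{enumerate}
\end{proposition}

The saving arises because a single determinant adjusts $u$ for $W_1$ through its rows and adjusts $z$ for $W_2$ through its columns.

\section{Half-Trek Identifiable Graphs}\label{sec:htc}

Under confounding, the residual of one identified equation can serve as an instrument for another \citep{hausman}. This is the recursive step of the half-trek criterion. We compute both degrees exactly for a class of graphs identified in this way.

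The \emph{family} of a node $w$ is $F_w=\{w\}\cup\pa(w)$. A \emph{missing pair} consists of two distinct nodes $y,w$ with $y\leftrightarrow w\notin B$. Its \emph{block} is $\{\{i,j\}:i\in F_y,\ j\in F_w\}$.

\begin{definition}
An acyclic mixed graph is a \emph{cascade} if the following hold.
\begin{enumerate}
\item[(C1)] The missing pairs have an acyclic orientation, written $y\Rightarrow w$, such that $Y_w=\{y:y\Rightarrow w\}$ has $|\pa(w)|$ elements for every node $w$.
\item[(C2)] The blocks of different missing pairs are disjoint, and no member of a block is contained in a family.
\end{enumerate}
We write $n_w$ for the number of paths $y_1\Rightarrow\dots\Rightarrow y_k\Rightarrow w$ with $k\ge1$. Thus $n_w=\sum_{y\in Y_w}(1+n_y)$.
\end{definition}

Every singleton is contained in a family. So (C2) implies that $F_y\cap F_w=\emptyset$ for each missing pair.

\begin{theorem}\label{thm:cascade}
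Let $G$ be a cascade and let $q=\lambda_{uv}$.
\begin{enumerate}
\item[(i)] The graph is half-trek identifiable, and $d_G(q)=d_G^*(q)=n_v$.
\item[(ii)] Let $N\le 2n_v-2$ and $\eta>0$. There is a single law $Q$ such that, for all but finitely many $t$ with $|t|\ge\eta$, some population $\mu_t$ with common effect $t$ satisfies $Q_N(\mu_t)=Q$.
\item[(iii)] The populations in (ii) can be chosen so that, in every environment, the covariance matrix determines all parameters and each error $\varepsilon_w$ is independent of the vector $(\varepsilon_y:y\ne w,\ y\leftrightarrow w\notin B)$.
\end{enumerate}
\end{theorem}

In (ii), the data determine neither the sign nor the size of the effect. By (iii), this happens even though each environment is identifiable by itself, and even with errors that are independent in the sense assumed by \citet{hms}. The range of $N$ extends beyond $d_G(q)$ because the condition $\E_\mu[c(\Sigma)]\ne0$ of Theorem~\ref{thm:common} can fail. It ends just below the value $2d_G(q)$ of Remark~\ref{rem:square}.

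\begin{example}
Take nodes $y_0,\dots,y_k$. Give $y_1$ one new parent, and give each of $y_2,\dots,y_k$ two new parents. Join all pairs of nodes by bidirected edges, except the pairs $\{y_i,y_j\}$ with $0<i-j\le2$. This is a cascade on $3k$ nodes, and $n_{y_k}+2$ is the $(k+3)$-th Fibonacci number. For $k=20$, the graph has $60$ nodes, and $\ID_G\le5$ by \citet[Proposition 7.2]{hms}. Yet an effect on $y_{20}$ requires $28{,}655$ replicates per environment.
\end{example}

Cascades are essentially the worst case for the half-trek criterion. For fixed $s\ge1$, define $T_i=0$ for $i\le0$ and
\[
T_i=s+T_{i-1}+\dots+T_{i-s}\qquad\text{for } i\ge1 .
\]

\begin{theorem}\label{thm:worst}
Let $s\ge1$ and $c_s=(2s+1)3^{s^2+s}$.
\begin{enumerate}
\item[(i)] If $G$ is half-trek identifiable with $p$ nodes and at most $s$ parents per node, then $d_G(q)\le T_p$ for every edge.
\item[(ii)] For every $p>c_s$, some such graph is a cascade and has an edge with $d_G(q)=d_G^*(q)=T_{p-c_s}$.
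\end{enumerate}
Consequently, the worst case is of order $p$ for $s=1$ and of order $\varphi_s^{\,p}$ for $s\ge2$. Without a bound on the number of parents, it is $2^{(1+o(1))p}$.
\end{theorem}

\section{Comparison to Existing Results}\label{sec:comparison}

\emph{Incidental parameters.} The link between the degree of a functional and the sample size needed for unbiased estimation goes back to \citet{halmos}; see also \citet{bickel}. Theorem~\ref{thm:average} builds on this idea, but concerns identification of a ratio over a nonconvex model. For regressions with unit-specific coefficients, \citet{chamberlain} and \citet{graham} compare the length of a panel with the number of regressors, under conditional mean restrictions. \citet{bonhomme} constructs moment conditions free of incidental parameters in likelihood models. \citet{guo} learn causal structure from grouped data when the mechanisms vary independently of each other, which we do not assume. We are not aware of an earlier threshold for general mixed graphs.

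\emph{Degrees of formulas.} The upper bound in Theorem~\ref{thm:dag} is a determinantal instrument formula of the kind studied by \citet{weihs}. The upper bound in Theorem~\ref{thm:worst} counts degrees in the recursion of \citet{foygel}, and \citet{ommen} uses a similar count for bow-free graphs. Such counts do not exclude cancellations or better formulas. \citet{yao} observe that formulas can have factorially many terms, but their example has linear degree. Our lower bounds apply to all closed formulas. To our knowledge, they and formula \eqref{eq:half} are new. They do not bound $\ID_G$ from below, and indeed show that $\ID_G$ does not control $d_G(q)$.

\emph{The construction.} Matching moments along a line of laws is the device by which \citet{vandermeulen} show that $2m-2$ replicates do not identify mixtures with $m$ components. The new step in Theorem~\ref{thm:cascade} is to place exponentially many environments with the same effect on one line. We use a branched continued fraction of the kind familiar from matching polynomials \citep{godsil}, the classical residue argument for quadrature, and a multivariate form of a logistic law of \citet{gumbel}.

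\section{Conclusion}

The least degree of a closed identification formula is the number of replicates that each of many heterogeneous environments must contribute. It is at most the number of parents when the outcome and its descendants are unconfounded. Under confounding, it can be exponential in the size of the graph, even with two parents per node.

The necessity statements of Section~\ref{sec:main} concern the second-moment model, in which a missing bidirected edge means zero correlation. Stronger assumptions can lower the threshold. For Gaussian errors, for instance, the characteristic function of $p$ replicates gives the Laplace transform of the law of $\Sigma$, so $p$ replicates always recover that law. Theorem~\ref{thm:cascade} shows that pairwise independence does not remove the exponential obstruction. We leave open the exact threshold under independence, and an exact graphical formula within the factor of two in Theorem~\ref{thm:dag}.

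\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs of Sections~\ref{sec:setup} and \ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:grading}]
Rescale each $X_i$ by a factor $c_i\ne0$. This multiplies $\sigma_{ij}$ and $\omega_{ij}$ by $c_ic_j$, and $\lambda_{ij}$ by $c_j/c_i$. It preserves $\Theta$ and commutes with the parametrization. Hence $\I$ is invariant under rescaling, and so it is multihomogeneous.

For (i), let $qa-b\in\I$ with $a\notin\I$, and choose a multihomogeneous component $a_\nu\notin\I$. Then $qa_\nu-b_{\nu+e_v-e_u}\in\I$. Both components have degree $|\nu|/2$, where $|\nu|=\sum_i\nu_i$.

For (ii), rescaling $X_v$ by $c$ is a linear change of the coordinates $\sigma$ that preserves $\M$ and maps $\M_t$ onto $\M_{ct}$. This gives the first claim. A polynomial homogeneous in the $v$-degree that vanishes on $\M_t$ vanishes on every $\M_{ct}$, and these sets are dense in $\M$.

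For (iii), if $qa-b$ is a closed identifying polynomial, then $a-b$ vanishes on $\M_1$. On $\M$ it equals $(1-q)a$, which is not identically zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
Send a bounded measurable function $h$ to the vector of $P_0$-means of $h$, of the $hX_i$, and of the $hX_iX_j$ with $i\le j$. This linear map is onto. Otherwise, a nonzero polynomial of degree at most two would vanish $P_0$-almost surely, although $P_0$ has a density. For $i\le j$, choose a bounded $h_{ij}$ for which the mean of $h_{ij}X_iX_j$ is one and all other means in the list are zero. Put
\[
dP_\theta=\Big(1+\sum_{i\le j}\big[\Sigma(\theta)-\Sigma(\theta_0)\big]_{ij}\,h_{ij}\Big)dP_0 .
\]
For $\theta$ near $\theta_0$, the factor is uniformly close to one. Then $P_\theta$ is a probability law with mean zero and covariance matrix $\Sigma(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
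Let $qa-b$ be a closed identifying polynomial with $\deg a,\deg b\le N$. The weight $a(\Sigma)$ is nonzero on a dense subset of $\Theta$, so it is nontrivial. By \eqref{eq:moments}, $\psi_a=\E_\mu[b]/\E_\mu[a]$ is identifiable.

Conversely, let $w$ be nontrivial with $\psi_w$ identifiable. We claim that every finitely supported signed measure $\nu$ on environments satisfies
\begin{equation}\label{eq:annihilate}
\int P^{\otimes N}d\nu=0\quad\Longrightarrow\quad\int w\,d\nu=\int wq\,d\nu=0 .
\end{equation}
Write $\nu=\nu^+-\nu^-$, and put $\alpha^\pm=\int w\,d\nu^\pm$ and $\beta^\pm=\int wq\,d\nu^\pm$. Choose two environments with nonzero weights and different effects. As $\kappa$ ranges over the measures with positive mass on exactly these two, the vector $(x,y)=(\int w\,d\kappa,\int wq\,d\kappa)$ ranges over a nonempty open subset of $\R^2$.

The measures $\nu^\pm+\kappa$ have equal total mass. After normalization, they are populations with the same $Q_N$. Hence, whenever $x\ne-\alpha^\pm$,
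\[
(\beta^++y)(\alpha^-+x)=(\beta^-+y)(\alpha^++x).
\]
This is therefore a polynomial identity in $x$ and $y$. Comparing coefficients gives $\alpha^+=\alpha^-$ and $\beta^+=\beta^-$, which proves \eqref{eq:annihilate}.

Now take any environment $(\theta_0,P_0)$ and apply Lemma~\ref{lem:affine}. Let $R$ be the finite-dimensional space of functions $f(\Sigma(\theta))$ on $U$ with $\deg f\le N$. If a finitely supported signed measure on $U$ annihilates $R$, then it annihilates $P_\theta^{\otimes N}$. By \eqref{eq:annihilate}, it also annihilates $w(\theta,P_\theta)$ and $q\,w(\theta,P_\theta)$. By linear duality, both functions lie in $R$. That is, on $U$,
\[
w(\theta,P_\theta)=a(\Sigma(\theta)),\qquad q\,w(\theta,P_\theta)=b(\Sigma(\theta)),
\]
with $\deg a,\deg b\le N$. Since $U$ is open, $qa-b\in\I$. If we choose $(\theta_0,P_0)$ with nonzero weight, then $a\notin\I$, and so $N\ge d_G(q)$.

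If $w$ depends only on $\theta$, the argument shows that $w$ agrees with a polynomial in $\theta$ near every point of $\Theta$. As $\Theta$ is connected, the identity $w=a(\Sigma)$ extends from $U$ to all of $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
(i) It suffices to perturb a single environment $(\theta_0,P_0)$. We can then mix the results and intersect finitely many intervals. Take $U$ as in Lemma~\ref{lem:affine}, within distance $\eta$ of $\theta_0$, and define $R$ as in the previous proof.

If $f(\Sigma)\in R$ vanishes on $U\cap\{q=t\}$, then $f$ vanishes on $\M_t$. Since $N<d_G^*(q)$, Lemma~\ref{lem:grading}(ii) shows that $f$ vanishes on $\M$. Hence the evaluations at points of $U\cap\{q=t\}$ span the dual space $R^*$. Choose points $\theta_1,\dots,\theta_r$ there whose evaluations form a basis, and let $\mu$ be uniform on the environments $(\theta_j,P_{\theta_j})$.

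Let $\theta_j'$ arise from $\theta_j$ by changing $q$ to $t'$. For $t'$ near $t$, the evaluations at the $\theta'_j$ still form a basis. So there are unique numbers $\pi_j(t')$ with
\[
\sum_j\pi_j(t')\,h(\theta'_j)=\frac1r\sum_jh(\theta_j)\qquad\text{for all }h\in R .
\]
They are continuous in $t'$, hence positive near $t$. They sum to one because $1\in R$. By Lemma~\ref{lem:affine}, the population with mass $\pi_j(t')$ on $(\theta'_j,P_{\theta'_j})$ has the same $Q_N$ as $\mu$.

(ii) Let $f$ have degree at most $N$ and vanish on $\M_1$ but not on $\M$. Write $f=\sum_{j=0}^{2N}f_j$, where $f_j$ has $v$-degree $j$. Rescaling $X_v$ shows that $\sum_jx^{2N-j}f_j$ vanishes on $\M_x$ for $x\ne0$, and by continuity also for $x=0$. By \eqref{eq:moments}, every element of $S_N(\mu)$ is thus a root of
\[
\sum_jx^{2N-j}\,\E_\mu[f_j(\Sigma)].
\]
Take $c=f_j$ for some $f_j\notin\I$. If $\E_\mu[c]\ne0$, the displayed polynomial has finitely many roots.

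If $N\ge d_G(q)$, take instead $c=a$ from Lemma~\ref{lem:grading}(i). Then every element of $S_N(\mu)$ equals $\E_\mu[b]/\E_\mu[a]$. In both cases, $c$ does not vanish on $\M_t$ by Lemma~\ref{lem:grading}(ii).
\end{proof}

\section{Proofs of Section~\ref{sec:dag}}

\begin{proof}[Proof of Theorem~\ref{thm:dag}]
Put $O=\pa(v)\setminus\{u\}$ and $S=\Sigma_{W,W}$. Let $\lambda\in\R^W$ be the vector of effects on $v$. It is supported on $\pa(v)$, and $\lambda_u=q$. By assumption,
\begin{equation}\label{eq:outcome}
\Sigma_{W,v}=S\lambda,\qquad \sigma_{vv}=\lambda^\top S\lambda+\omega_{vv},
\end{equation}
and $S$ depends on neither $\lambda$ nor $\omega_{vv}$.

\emph{Step 1: $d_G(q)\le\rho_G(q)$.} Let $A$ be a smallest set satisfying \eqref{eq:rank}. A row basis of $\Sigma_{A,\pa(v)}$ also satisfies \eqref{eq:rank}, so the two ranks are $|A|$ and $|A|-1$. Let $C\subseteq O$ index a column basis of $\Sigma_{A,O}$. By \eqref{eq:outcome}, we have $\det\Sigma_{A,(C,v)}=q\det\Sigma_{A,(C,u)}$, and the last determinant is generically nonzero.

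\emph{Step 2: $d_G(q)\le d^*_G(q)$.} Let $d=d^*_G(q)$, which is finite by Step 1 and Lemma~\ref{lem:grading}(iii). Let $f$ have degree $d$ and vanish on $\M_1$ but not on $\M$. Fix the error variances of the proper descendants of $v$, and the effects on them, at their values in a point where $f\ne0$. Then $\Sigma$ is an affine function of its submatrix on $W\cup\{v\}$. After substitution, we may assume that $f$ involves only this submatrix.

Next, expand $f$ in powers of $\sigma_{vv}$. Since $\omega_{vv}$ is free, all coefficients vanish on $\M_1$, and one of them does not vanish on $\M$. So we may assume that $f=f(S,y)$, where $y=\sigma_{W,v}$. Neither step increases the degree.

Regard $\Phi(\lambda)=f(S,S\lambda)$ as a polynomial in $\lambda$ whose coefficients are functions on $\M$. It is nonzero and vanishes on the hyperplane $\lambda_u=1$, say to order $j\ge1$. The operator $\sum_{w\in W}\sigma_{wu}\,\partial/\partial y_w$ does not increase the degree of $f$, and it acts on $\Phi$ as $\partial/\partial\lambda_u$. Applying it $j-1$ times, we may assume that $j=1$.

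Choose a real vector $\lambda^0$, supported on $\pa(v)$ and with $\lambda^0_u=1$, at which $\partial\Phi/\partial\lambda_u$ is not the zero function. The vector $g=(\nabla_yf)(S,S\lambda^0)$ consists of polynomials in $S$ of degree at most $d-1$. By the chain rule, $g^\top\sigma_{W,w}$ is the derivative $\partial\Phi/\partial\lambda_w$ at $\lambda^0$ for each $w\in\pa(v)$. Therefore
\begin{equation}\label{eq:syzygy}
g^\top\sigma_{W,w}\in\I\quad\text{for }w\in O,\qquad g^\top\sigma_{W,u}\notin\I .
\end{equation}
By \eqref{eq:outcome}, $q\,g^\top\sigma_{W,u}-g^\top\sigma_{W,v}$ is a closed identifying polynomial. Hence $d_G(q)\le d$, and Lemma~\ref{lem:grading}(iii) gives equality.

\emph{Step 3: $\rho_G(q)\le2d-1$.} Choose a multihomogeneous component of $g^\top\sigma_{W,u}$ that is not in $\I$. Its multidegree is $\nu+e_u$ for some $\nu\in\mathbb{N}^W$ with $|\nu|\le2d-1$. For $i\in W$, let $g'_i$ be the component of $g_i$ of multidegree $\nu-e_i$. Then $g'^\top\sigma_{W,w}$ is the component of $g^\top\sigma_{W,w}$ of multidegree $\nu+e_w$. As $\I$ is multihomogeneous, $g'$ also satisfies \eqref{eq:syzygy}.

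The vector $g'$ is supported on $A=\{i:\nu_i>0\}$. It annihilates the columns of $\Sigma_{A,O}$, but generically not $\Sigma_{A,u}$. So $A$ satisfies \eqref{eq:rank}, and $|A|\le2d-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) The model contains all positive definite matrices, and $q=[\mathrm{adj}(S)\,\sigma_{W,v}]_u/\det S$. The generic symmetric determinant $\det S$ is irreducible of degree $p-1$, and the numerator has degree $p-2$ in $S$. So every denominator of $q$ is a multiple of $\det S$. Hence $p-1\le d_G(q)\le\rho_G(q)\le p-1$.

(ii) The combinations of $X_W$ that are uncorrelated with $X_{W_1\cup W_2}$ are those of the form $\alpha\varepsilon_u+\beta\varepsilon_z+\gamma\varepsilon_c$. Such a combination is an instrument if and only if
\[
\alpha\ne0\qquad\text{and}\qquad \alpha\lambda_{uc}\omega_{uu}+\beta\lambda_{zc}\omega_{zz}+\gamma\omega_{cc}=0 .
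\]
For generic parameters, this forces $(\beta,\gamma)\ne0$. Express the instrument in terms of $X_W$. The $k$ coefficients on $W_1$ are $-\alpha\lambda_{wu}\ne0$. Up to nonzero factors, the coefficients on $c$, on $z$, on $w\in W_2$ and on $u$ are
\[
\gamma,\qquad \beta-\gamma\lambda_{zc},\qquad \beta\lambda_{wz}+\gamma\lambda_{wc},\qquad \beta\lambda_{zc}\omega_{zz}+\gamma(\omega_{cc}+\lambda_{uc}^2\omega_{uu}).
\]
Generically, no two of these $k+3$ linear forms in $(\beta,\gamma)$ are proportional, so at most one vanishes. Thus $\rho_G(q)\ge2k+2=|\pa(v)|$, and equality holds. Theorem~\ref{thm:dag} gives $d_G(q)\ge k+2$.

It remains to verify \eqref{eq:half}, which has degree $k+2$. In $H(x,y)$, row operations replace the row of $X_u$ by that of $\varepsilon_u$. Column operations replace the column of $X_z$ by that of $\varepsilon_z$. This row and this column then vanish except in their last entries. Hence
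\[
H(x,y)=-\det(\Sigma_{W_1,W_2})\,\Cov(\varepsilon_u,X_x)\,\Cov(\varepsilon_z,X_y).
\]
Put $K=-\det(\Sigma_{W_1,W_2})\,\omega_{uu}\omega_{zz}\lambda_{zc}$. It is generically nonzero, since the covariance matrix on $W_1\cup W_2$ is unrestricted. We obtain
\[
H(u,c)=K,\qquad H(v,c)=K(q+\lambda_{uc}\lambda_{cv}),\qquad H(c,v)=K\lambda_{uc}\lambda_{cv},
\]
which proves \eqref{eq:half}.
\end{proof}

\section{Proofs of Section~\ref{sec:htc}}

Let $r_w$ be the $w$-th column of $I-\Lambda$. It is supported on $F_w$, and $\varepsilon_w=r_w^\top X$. A positive definite matrix $\Sigma$ arises from a parameter with first component $\Lambda$ if and only if
\begin{equation}\label{eq:missing}
r_y^\top\Sigma\, r_w=0\qquad\text{for all missing pairs }\{y,w\}.
\end{equation}

Recall that $G$ is half-trek identifiable if there are sets $Y_w$ and an order of the nodes with three properties. Each element of $Y_w$ forms a missing pair with $w$. A system of half-treks without sided intersection matches $Y_w$ bijectively with $\pa(w)$. Finally, the set $Y_w^1$ of elements of $Y_w$ reachable from $w$ by a half-trek precedes $w$.

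For such sets, put $\ell_y=r_y$ if $y\in Y^1_w$, and $\ell_y=e_y$ if $y\in Y_w\setminus Y_w^1$. The proof of Theorem 1 in \citet{foygel} shows that $\ell_y^\top\Sigma r_w=0$ for all $y\in Y_w$, and that the matrix $(\ell_y^\top\Sigma e_i)_{y\in Y_w,\,i\in\pa(w)}$ is generically invertible.

\begin{lemma}\label{lem:upper}
In a half-trek identifiable graph, define $m_w=|\pa(w)|+\sum_{y\in Y^1_w}m_y$ recursively. Then $d_G(\lambda_{uv})\le m_v$.
\end{lemma}

\begin{proof}
We construct a vector $R_w$ of polynomials in $\sigma$, of degree at most $m_w$, that is generically a nonzero multiple of $r_w$. If $w$ has no parents, take $R_w=e_w$. Otherwise, form the matrix with rows $\ell_y^\top\sigma_{V,F_w}$ for $y\in Y_w$, with $r_y$ replaced by $R_y$ for $y\in Y_w^1$. Generically, its kernel is spanned by $r_w$. Let $R_w$ be its vector of signed maximal minors, which have degree at most $m_w$. Finally, $\lambda_{uv}=-[R_v]_u/[R_v]_v$.
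\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
\emph{Step 1: the upper bound.} Let $y\in Y_w$ and $i\in\pa(w)$. The pair $\{y,i\}$ lies in the block of $\{y,w\}$. A missing pair lies in its own block, so (C2) implies $y\leftrightarrow i\in B$. Any bijection from $Y_w$ to $\pa(w)$ therefore gives a system of half-treks without sided intersection. As the orientation is acyclic, $G$ is half-trek identifiable. By induction $m_w\le n_w$, so Lemma~\ref{lem:upper} gives $d_G(q)\le n_v$.

\emph{Step 2: a line of covariance matrices.} For each node $w$, enumerate $\pa(w)=\{u_1,\dots,u_k\}$ and $Y_w=\{y_1,\dots,y_k\}$, where $u_k=u$ if $w=v$. Put $L_{w,0}=0$, $L_{w,j}=\lambda_{u_jw}$ and $L_w=L_{w,k}$. Thus $L_v=q$, and $L_w=0$ if $w$ has no parents. For a real variable $x$ and constants $c_{yw}$ chosen below, attach to each arc $y=y_j\Rightarrow w$ the expression
\begin{equation}\label{eq:bilinear}
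(L_{w,j}-L_{w,j-1})(c_{yw}-x-L_y)-1 .
\end{equation}
Since $[r_y]_y=[r_w]_w=1$, this is a bilinear form in $(r_y,r_w)$, given by an $F_y\times F_w$ matrix that is affine in $x$. By (C2), these matrices can be assembled into one symmetric matrix $C(x)$ that is zero outside the blocks. It vanishes on $F_w\times F_w$ for every $w$, and in particular on the diagonal. For $\delta>0$, put
\[
\Sigma_x=\tfrac{\pi^2}{3}I+\delta\,C(x).
\]
The families of a missing pair are disjoint. So for $\Sigma=\Sigma_x$, the equations \eqref{eq:missing} say exactly that all expressions \eqref{eq:bilinear} vanish. Solving them along the orientation gives
\begin{equation}\label{eq:fraction}
L_w(x)=\sum_{y\in Y_w}\frac1{c_{yw}-x-L_y(x)} .
\end{equation}

\emph{Step 3: counting poles.} We choose the constants so that, for every $w$,
\begin{equation}\label{eq:poles}
L_w(x)=\sum_{i=1}^{n_w}\frac{\gamma_i}{\zeta_i-x}\qquad\text{with }\gamma_i>0\text{ and distinct real }\zeta_i .
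\end{equation}
This holds if $Y_w=\emptyset$. Suppose that it holds for each $y\in Y_w$. On each of the $n_y+1$ intervals cut out by its poles, the function $x+L_y(x)$ has positive derivative and increases from $-\infty$ to $\infty$. So $c_{yw}-x-L_y(x)$ has $n_y+1$ simple real zeros. It has no other zeros, since its numerator has degree $n_y+1$.

Its reciprocal vanishes at infinity, and is therefore the sum over these zeros $\zeta$ of $\gamma/(\zeta-x)$, where $\gamma=1/(1+L_y'(\zeta))>0$. A given real number is such a zero for at most one value of $c_{yw}$. Hence we can choose the constants so that the summands of \eqref{eq:fraction} have no common pole. This proves \eqref{eq:poles}.

Let $Z$ be the finite set of poles of all the functions $L_w$. For $x\notin Z$, the equations \eqref{eq:missing} form a sequence of invertible linear systems, one for each node. They thus have a unique solution $\Lambda(x)$.

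Write $n=n_v$ and $L_v=b_0/a_0$ in lowest terms, so that $\deg a_0=n$ and $\deg b_0=n-1$. By \eqref{eq:poles}, for $t\ne0$ the equation $L_v(x)=t$ has exactly $n$ solutions. They are real, with one between any two consecutive poles and one in an outer interval, and $L_v'>0$ at each. Since $L_v$ vanishes at infinity, the solutions for all $|t|\ge\eta$ lie in one compact interval $J$. Call such a $t$ \emph{admissible} if none of its solutions lies in $Z$. This excludes only finitely many values.

\emph{Step 4: the environments.} Let $g$ be the standard logistic density, which has mean zero and variance $\pi^2/3$. The function $h=-g'/g$ equals $\tanh(z/2)$ and is bounded. Choose $\delta$ so small that, for all $x\in J$, the function
\[
\Big(1+\delta\sum_{i<j}C_{ij}(x)\,h(z_i)h(z_j)\Big)\prod_{i\in V}g(z_i)
\]
is positive. By integration by parts, its Fourier transform is
\begin{equation}\label{eq:fourier}
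\widehat P_x(\xi)=\Big(1-\frac\delta2\,\xi^\top C(x)\,\xi\Big)\prod_{i\in V}\widehat g(\xi_i).
\end{equation}
So it is the density of a law $P_x$ with mean zero and covariance matrix $\Sigma_x$, and $P_x$ is affine in $x$. In particular, $\Sigma_x$ is positive definite. For $x\in J\setminus Z$, Step 3 shows that $\Sigma_x=\Sigma(\theta_x)$ for exactly one $\theta_x\in\Theta$. The environment $(\theta_x,P_x)$ has effect $L_v(x)$.

Fix a node $w$. Let $\xi$ be a multiple of $r_w$, and let $\xi'$ be a linear combination of the $r_y$ for which $\{y,w\}$ is missing. The supports of $\xi$ and $\xi'$ are disjoint. We have $\xi^\top C(x)\xi=0$ by Step 2, and $\xi^\top C(x)\xi'=0$ by \eqref{eq:missing}. Hence \eqref{eq:fourier} gives $\widehat P_x(\xi+\xi')=\widehat P_x(\xi)\widehat P_x(\xi')$. So these environments have both properties in (iii).

\emph{Step 5: matching the laws.} Let $t$ be admissible, and let $f$ be a polynomial in $x$ of degree at most $2n-2$. The denominator of $f/\{a_0(b_0-ta_0)\}$ has degree $2n$ and simple roots, so the residues of this function sum to zero. This gives
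\begin{equation}\label{eq:residue}
\sum_{x:\,L_v(x)=t}\frac{f(x)}{a_0(x)^2L_v'(x)}
=-\sum_{\zeta:\,a_0(\zeta)=0}\frac{f(\zeta)}{a_0'(\zeta)\,b_0(\zeta)} .
\end{equation}
The right-hand side does not depend on $t$. Let $\mu_t$ give each environment $(\theta_x,P_x)$ with $L_v(x)=t$ a mass proportional to $1/\{a_0(x)^2L_v'(x)\}$, which is positive. Taking $f=1$ shows that the normalizing constant does not depend on $t$. The law $P_x^{\otimes N}$ is a polynomial in $x$ of degree at most $N\le2n-2$. By \eqref{eq:residue}, $Q_N(\mu_t)$ does not depend on $t$. This proves (ii) and (iii).

\emph{Step 6: the lower bound.} Fix an admissible $t$, with solutions $x_1,\dots,x_n$. Let $E$ be a symmetric matrix. For $(x,E)$ near $(x_j,0)$, the matrix $\Sigma_x+E$ is positive definite, and the linear systems of Step 3 remain invertible. So this matrix lies in $\M$, with an effect that is a smooth function of $(x,E)$. Its derivative in $x$ at $(x_j,0)$ is $L_v'(x_j)>0$.

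By the implicit function theorem, for every small $E$ there are $n$ distinct values of $x$ with $\Sigma_x+E\in\M_t$. If a polynomial of degree less than $n$ vanishes on $\M_t$, it therefore vanishes at $\Sigma_x+E$ for all $x$ and all small $E$. It is then the zero polynomial. By Lemma~\ref{lem:grading} and Step 1, we conclude that $n\le d_G^*(q)\le d_G(q)\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(i) Number the nodes in the order of the half-trek criterion. Then $m_i$ is at most $s$ plus the sum of $m_j$ over at most $s$ distinct indices $j<i$. The sequence $T_i$ is nondecreasing, so induction gives $m_i\le T_i\le T_p$. Now apply Lemma~\ref{lem:upper}.

(ii) Let $V=\{1,\dots,p\}$. For $0\le r\le s$, define the set of offsets
\[
O_r=\{(2s+1)3^{rs+k}:1\le k\le s\}.
\]
These sets are disjoint, and the largest offset is $c_s$. For $i\le c_s$, put $\pa(i)=Y_i=\emptyset$. For $i>c_s$, put
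\[
\pa(i)=\{i-o:o\in O_{i\bmod(s+1)}\},\qquad Y_i=\{i-s,\dots,i-1\}.
\]
Join all pairs by bidirected edges, except the pairs $\{j,i\}$ with $j\in Y_i$. Then (C1) holds.

To check (C2), let $\{i,j\}$ be missing, so that $0<|i-j|\le s$. Take $i'=i-o\in F_i$ and $j'=j-o'\in F_j$, where each of $o,o'$ is an offset or zero. Since $i$ and $j$ differ modulo $s+1$, we have $o\ne o'$ unless both are zero. Modulo $2s+1$, we have $i'-j'\equiv i-j\not\equiv0$, whereas the members of any one family are congruent. So $\{i',j'\}$ lies in no family.

Moreover, the residue of $i'-j'$ determines $i-j$, and hence $i'-j'$ determines $o'-o$. By the uniqueness of balanced ternary expansions, this determines $o$ and $o'$. Thus $(i',j')$ determines $(i,j)$, and the blocks are disjoint. The graph is a cascade with $n_i=T_{i-c_s}$, and Theorem~\ref{thm:cascade} applies to any edge into $p$.

For the final statements, note that $T_i=i$ for $i\ge0$ if $s=1$. If $s\ge2$, the numbers $T_i+s/(s-1)$ are positive, and for $i\ge1$ each is the sum of the preceding $s$. By induction, they lie between two positive multiples of $\varphi_s^{\,i}$. Without a bound on the parents, $m_i\le p+\sum_{j<i}m_j$ gives $m_i\le p\,2^{i-1}$. The matching lower bound follows from (ii), because $\varphi_s\to2$ as $s\to\infty$.
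\end{proof}

Theorem~\ref{thm:intro} follows from Theorems~\ref{thm:average}, \ref{thm:dag} and \ref{thm:worst}, together with Proposition~\ref{prop:sharp}.

\end{document}
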